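# Ghosts of a Pose Bin: Limits on Discrimination for Spread Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—A coarse-to-fine detector tests for a whole bin of classes and poses by counting spread features. We ask what else such a test is forced to accept. In the independent edge model of Amit, Geman, and Fan, a positively weighted vote which usually accepts each member of a bin cannot reliably reject a *ghost* of the bin, a faint superposition of its members, once a few edges are added. Consider a fixed bin of shapes with on the order of $M$ edges, $M\to\infty$, and votes whose size $n$ satisfies $n\log n=o(M^2)$. For spread edges, we determine the best false positive exponent exactly, over all domains, overlaps, and positive weights. For ORs of conjunctions of at most $j$ edges, we determine it within a factor depending only on the edge probabilities. The size restriction cannot in general be relaxed to $M^{2+\varepsilon}$. The proofs rest on a convexity inequality for the probability that a monotone feature is silent.

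**Index Terms**—Shape detection, spread edges, coarse-to-fine search, pooling, binding problem, error exponents.

## 1 INTRODUCTION

WE study the price of looking for many shapes with one test. In the detector of Amit, Geman, and Fan [3], class/pose pairs are grouped into bins. A bin is explored further only if enough *spread edges* are present, a spread edge being the OR of the edge indicators over some domain. The test must accept the members of the bin and should reject as much clutter as possible.

The analysis in [3] compares disjoint rectangular domains and favors thin strips across the contour. That paper also proposes moving to more complex features built from edges. Both are ways of improving a test. Our question is what no such improvement can remove: *if a count of spread features accepts every member of a bin, what else must it accept?*

### 1.1 Ghosts

Suppose edges occur independently, with probability $x_z$ at site $z$. A spread edge with domain $W$ is silent with probability $\prod_{z\in W}(1-x_z)$. Given several shapes, form a new image model in which each $1-x_z$ is the geometric mean of its values under those shapes. This is a multiple exposure, with every shape faintly present. By the inequality of arithmetic and geometric means, every spread edge fires on it at least as often as it does on the shapes, on average.

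Two obstacles separate this observation from a limit on tests. First, it concerns expectations, whereas a weighted count of overlapping features need not be near its expectation. This obstacle is real: sufficiently large tests do escape the limit. Second, once conjunctions are allowed, the probability of silence is no longer a product.

### 1.2 New Results

All results concern independent edges and votes with positive weights.

- **An Unavoidable Confusion.** For features which are ORs of conjunctions of at most $j$ edges, there is a ghost which does not depend on the features. With probability bounded below, a slightly brightened sample of it is within $O(\sqrt{n\log n})$ added edges of passing any vote of size $n$ that accepts the bin.
- **The Best Exponent.** For a fixed bin and $n\log n=o(M^2)$, the ghosts determine the best false positive exponent, exactly if $j=1$ and within a factor independent of $j$ and of the bin in general. For $\ell$ disjoint poses, with edge probability $p$ on the shape and $q$ off it, the exponent is of order $\min\{1,(p/q)^{2j}/(j^2\ell)\}$.
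- **A Quadratic Threshold.** For every $\varepsilon>0$, there is a bin for which a vote of spread edges of size $O(M^{2+\varepsilon})$ beats this limit.

Earlier work is reviewed in Section 2, the model is given in Section 3, and the results are stated in Section 4. The convexity inequality is proved in Section 5 and applied to votes in Section 6. Good votes are constructed in Section 7 and compared with the tests of [3] in Section 8. Section 9 is a discussion, and the remaining proofs are in the Appendix.

## 2 RELATED WORK

**Coarse-to-Fine Search.** Counts of spread features are used in [2], [3], [9]. Blanchard and Geman [4] optimize the order of testing when the cost and power of the available tests are given. We bound the power itself. The closest result is the Appendix of [3]. It treats translations of a square, with equal weights and disjoint rectangular domains, analytically for $p=1$ and numerically for $p<1$.

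**Pooling and Composite Tests.** Boureau, Ponce, and LeCun [6] compare maximum and average pooling through the moments of a pooled feature. Averaging and scanning tests for families of sets in Gaussian noise are analyzed in [1]. Neither work optimizes over all collections of pooled features. Ghosts play a role like that of the least favorable distributions of Huber and Strassen [11], but here they arise from a restriction on the tests.

**Binding.** That pooling can combine fragments of different objects is the familiar binding problem. Conjunctions are the usual remedy [13], [15]; see [12] for recent work on learned embeddings. Our results measure how much a conjunction of a given order can achieve.

**Monotone Formulas.** Our features are monotone DNF formulas of bounded width. The sensitivity of bounded-width formulas is controlled by the coding lemma of Paturi, Pudlák, and Zane [14], as developed by Scheder and Tan [16]. Inequality (6) below is of this known type. It is also classical that a log partition function is convex in the log fugacities [17, Section 2.7], and variance bounds for lattice gases appear in [8], [10]. Theorem 1 concerns the normalized probability, in coordinates adapted to the width. We have not found it in the literature.

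## 3 DATA MODEL

### 3.1 Edges

A *site* is an edge type at an image location. The sites form an array with $r$ rows and $M$ columns. A *profile* is a vector $x\in(0,1)^r$. Under $P_x$, the sites carry edges independently, with probability $x(t)$ in row $t$. We identify an image $X$ with its set of edges.

Fix $0<q<p<1$ and put
$$\Gamma=\frac{1-q}{1-p}.$$
The background law $P_0$ has the constant profile $q$. A *bin* is a finite set $B$ of instantiations $\theta$, each with a profile $p_\theta\in[q,p]^r$ and law $P_\theta$.

To obtain the model of [3], group the sites according to the instantiations for which they are model edges. We assume that the group sizes are fixed multiples of $M$, and split each group into rows. Statements not involving $M\to\infty$ need no such assumption, since one may take $M=1$.

The basic example is the *strip model*, that of the Appendix of [3]. Here $r=\ell$, $B=\{1,\dots,\ell\}$, and $p_\theta(t)$ equals $p$ if $t=\theta$ and $q$ otherwise. Rows are the possible positions of the contour, and columns are the strips across it.

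### 3.2 Features and Votes

A *feature of order $j$* is a function
$$\varphi(X)=\mathbf 1(e\subset X\text{ for some }e\in\mathcal E),$$
where $\mathcal E$ is a nonempty family of nonempty sets of at most $j$ sites, called *terms*. Its *support* is the union of its terms. It is *silent* if $\varphi(X)=0$.

Spread edges, with arbitrary domains, are the features of order one. An OR of features retains their largest order, and an AND adds their orders. Hence, the definition covers any number of layers of spreading and conjunction, provided the resulting order is at most $j$.

A *vote of order $j$* is a test which accepts when
$$\sum_i c_i\varphi_i(X)>\tau,$$
where the $c_i$ are positive and the $\varphi_i$ have order $j$. Its *size* $n$ is the sum of the cardinalities of the supports. The tests of [3] are votes of order one and size at most $rM$.

Since $p<1$, a vote that never misses must accept everything. We therefore fix $\alpha\in(0,1)$ and call a vote *invariant* if it accepts with probability at least $1-\alpha$ under every $P_\theta$. Its false positive rate $\delta$ is the probability of acceptance under $P_0$. Define
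$$E_j(B)=\sup\ \limsup_{M\to\infty}\ -\frac1M\log\delta_M,$$
the supremum being over sequences of invariant votes of order $j$ with $n\log n=o(M^2)$.

### 3.3 Ghosts

Let $h$ be continuous and strictly increasing on $[0,1)$, and let $\lambda$ be a probability vector on $B$. The corresponding *$h$-ghost* is the profile
$$x^{h,\lambda}(t)=h^{-1}\Big(\sum_\theta\lambda_\theta\,h(p_\theta(t))\Big).$$
Write
$$d(x\|q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},\qquad I(x)=\sum_t d(x(t)\|q),$$
and set
$$G(h)=\min_\lambda I(x^{h,\lambda}).$$
Thus, $G(h)$ is the exponent with which the background imitates the most accessible ghost. We use three functions:
$$h_j(x)=x^j,\qquad a_j(x)=-\log(1-x^j),\qquad b_j(x)=\int_0^x\frac{w^{j-1}}{1-w}\,dw.$$
The $h_j$-ghost is the $L^j$ mean of the profiles. Note that $a_1=b_1$, and that this function gives the ghost of Section 1.1.

## 4 OVERVIEW OF THE RESULTS

The first result concerns one feature, with a separate edge probability $x_z\in(0,1)$ at each site.

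**Theorem 1.** *Let $u$ be the probability that a given feature of order $j$ is silent. Then $\log u$ is a jointly convex function of the variables $b_j(x_z)$.*

The second passes from features to votes. For a profile $x$, let $x^\varepsilon=1-(1-x)(1-\varepsilon)$. This is the profile obtained by sprinkling extra edges with probability $\varepsilon$.

**Theorem 2.** *Let an invariant vote have order $j$ and size at most $n$, where $n\ge3$. Let $x$ be any $b_j$-ghost of $B$ and let $0<\varepsilon<1$. With $P_{x^\varepsilon}$-probability at least $\varepsilon^j/2$, the image can be made to pass the vote by adding at most*
$$\frac{17j^2}{(1-\alpha)\,\varepsilon^{2j}}\sqrt{n\log n}$$
*edges.*

The bound does not depend on the weights, the domains, or the number of instantiations.

**Theorem 3.** *For every bin $B$ and every $\alpha\in(0,1)$,*
$$E_1(B)=\min_\lambda\sum_t d\Big(1-\prod_\theta(1-p_\theta(t))^{\lambda_\theta}\,\Big\|\,q\Big).\tag{1}$$
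*More generally, for every $j\ge1$,*
$$G(h_j)\le G(a_j)\le E_j(B)\le G(b_j)\le\Gamma^3G(h_j).\tag{2}$$
*The exponent $G(a_j)$ can be approached by votes of size $O(M)$ whose miss rates tend to zero.*

Formula (1) is the case $j=1$ of (2). For sparse edges, that is, for $p$ near zero, $\Gamma$ is near one and (2) is nearly an equality for all $j$.

**Theorem 4.** *For every $\varepsilon>0$, there is a strip model admitting votes of order one and size $O(M^{2+\varepsilon})$ whose miss rates tend to zero and for which*
$$\liminf_{M\to\infty}-\frac1M\log\delta_M>E_1(B).$$

## 5 A CONVEXITY INEQUALITY

### 5.1 Derivatives

Let $\mathcal D$ be the set of images on which the feature is silent. It contains the empty image and is closed under deleting edges. Let $\mu$ be the law of $X$ given $\mathcal D$. Say that $z$ is *blocked*, and write $K_z=1$, if $X\in\mathcal D$ but $X\cup\{z\}\notin\mathcal D$. Otherwise, $K_z=0$.

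Put $s_z=-\log(1-x_z)$ and $\partial_z=\partial/\partial s_z=(1-x_z)\,\partial/\partial x_z$. The probability that the state of $z$ decides the value of the feature is $-\partial u/\partial x_z$. Blocking requires, in addition, that $z\notin X$. Since $u$ is affine in $e^{-s_z}$, we get
$$\partial_zu=-EK_z,\qquad\partial_z^2u=EK_z.$$

For $z\ne z'$, fix the other sites and consider the set of states of the pair $(z,z')$ for which the feature is silent. Call this the *section*. The mixed second difference of its indicator is $+1$ if the section is $\{00\}$, is $-1$ if it is $\{00,01,10\}$, and is zero otherwise. Moreover, $K_zK_{z'}=1$ precisely when the section is $\{00\}$ and the pair is in state $00$.

Let $\pi_{zz'}$ be the probability that the section is $\{00,01,10\}$, and put $\pi_{zz}=0$. Then, for all $z,z'$,
$$\partial_z\partial_{z'}\log u=\operatorname{Cov}_\mu(K_z,K_{z'})-(1-x_z)(1-x_{z'})\frac{\pi_{zz'}}u.\tag{3}$$

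### 5.2 Counting Witnesses

The order of the feature enters through the bound
$$(1-x_z)\sum_{z'}x_{z'}\pi_{zz'}\le(j-1)\,EK_z.\tag{4}$$
Indeed, $(1-x_z)x_{z'}\pi_{zz'}$ is the probability that $z$ is blocked, that $z'\in X$, and that deleting $z'$ unblocks $z$. If $z$ is blocked, some term $e$ satisfies $z\in e\subset X\cup\{z\}$. Every such $z'$ must lie in $e\setminus\{z\}$, so there are at most $j-1$ of them.

### 5.3 Proof of Theorem 1

Move along a straight line in the coordinates $b_j(x_z)$, and let $v_z=\dot s_z$. We have $db_j/ds=x^{j-1}$ and $dx/ds=1-x$. Constancy of $x_z^{j-1}v_z$ along the line therefore gives
$$\ddot s_z=-(j-1)\frac{1-x_z}{x_z}v_z^2.$$
By (3), the second derivative of $\log u$ along the line is
$$\operatorname{Var}_\mu\Big(\sum_zv_zK_z\Big)-\frac1u\sum_{z,z'}v_zv_{z'}(1-x_z)(1-x_{z'})\pi_{zz'}+(j-1)\sum_z\frac{1-x_z}{x_z}v_z^2E_\mu K_z.\tag{5}$$
Put $w_z=v_z(1-x_z)/x_z$. Using $w_zw_{z'}\le(w_z^2+w_{z'}^2)/2$, the symmetry of $\pi$, and (4),
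$$\frac1u\sum_{z,z'}w_zw_{z'}x_zx_{z'}\pi_{zz'}\le\frac1u\sum_zw_z^2x_z\sum_{z'}x_{z'}\pi_{zz'}\le(j-1)\sum_z\frac{x_z}{1-x_z}w_z^2E_\mu K_z.$$
The left side is the quantity subtracted in (5), and the right side is the last term of (5). Hence, (5) is nonnegative. $\square$

We also need a first-order consequence. Let $F(\sigma)$ be the value of $\log u$ at the coordinates $\sigma b_j(x_z)$. It is convex and $F(0+)=0$, so $F'(1)\ge F(1)$. Now,
$$F'(1)=-\sum_z\frac{b_j(x_z)}{x_z^{j-1}}E_\mu K_z,$$
and $b_j(x)\ge x^j/j$. Therefore,
$$\sum_zx_z\,EK_z\le j\,u\log\frac1u.\tag{6}$$

## 6 ACCEPTING THE GHOST

We prove Theorem 2 by setting aside the heavily used sites and capping the large weights. What remains is concentrated, so Theorem 1 can be applied to its mean. The parts set aside are then repaired by adding edges.

### 6.1 Trimming the Vote

The vote accepts when $\sum_ic_i(1-\varphi_i)<\sum_ic_i-\tau$. The right side is positive because acceptance is possible. After rescaling, the vote accepts when
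$$g(X)=\sum_ic_i(1-\varphi_i(X))<1.$$
Put
$$\gamma=\frac{\varepsilon^j}2,\qquad\Delta=\sqrt{\frac n{\log n}},\qquad\eta=\frac{(1-\alpha)\gamma^2}{4j\Delta\log n}\le1.$$
Let $H$ be the set of sites lying in more than $\Delta$ supports, so that $|H|\le n/\Delta$. Define $\varphi_i'(X)=\varphi_i(X\cup H)$ and discard those $\varphi_i'$ which are identically one. The others are features of order $j$, and each site lies in at most $\Delta$ of their supports. Finally, set
$$c_i'=\min(c_i,\eta),\qquad g'=\sum_ic_i'(1-\varphi_i').$$
Since $g'\le g$, we have $P_\theta(g'<1)\ge1-\alpha$ for every $\theta$.

### 6.2 Bounding the Mean

Fix $\theta$. Let $u_i=P_\theta(\varphi_i'=0)$ and $\bar g=E_\theta g'=\sum_ic_i'u_i$. We claim that
$$\bar g\le1+\gamma.\tag{7}$$

Let $D_z=g'(X\setminus\{z\})-g'(X\cup\{z\})$, so that $0\le D_z\le\eta\Delta$. With $x_z$ the edge probabilities under $P_\theta$, the Efron–Stein inequality [5] reads
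$$\operatorname{Var}_\theta g'\le\sum_zx_z(1-x_z)E_\theta D_z^2.$$
Also, $(1-x_z)E_\theta D_z=\sum_ic_i'E_\theta K_{i,z}$, where $K_{i,z}$ indicates blocking for $\varphi_i'$. By (6),
$$\operatorname{Var}_\theta g'\le j\eta\Delta\sum_ic_i'u_i\log\frac1{u_i}\le j\eta\Delta\,(\bar g\log n+\eta).$$
The last step uses $u\log(1/u)\le u\log n+1/n$ and the fact that there are at most $n$ features.

If $\bar g>1+\gamma$, the variance is at most $2j\eta\Delta\,\bar g\log n$, and Chebyshev's inequality gives
$$1-\alpha\le P_\theta(g'<1)\le\frac{(1-\alpha)\gamma^2}2\cdot\frac{\bar g}{(\bar g-1)^2}<\frac{(1-\alpha)(1+\gamma)}2.$$
This is a contradiction, proving (7).

### 6.3 Sprinkling and Repair

For the ghost $x=x^{b_j,\lambda}$, Theorem 1 gives
$$P_x(\varphi_i'=0)\le\prod_\theta P_\theta(\varphi_i'=0)^{\lambda_\theta}\le\sum_\theta\lambda_\theta P_\theta(\varphi_i'=0).$$
Hence, $E_xg'\le1+\gamma$.

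A sample from $P_{x^\varepsilon}$ is the union of a sample from $P_x$ and an independent sprinkling. A feature silent on the union is silent on both parts, and it is silent on the sprinkling with probability at most $1-\varepsilon^j$. Thus,
$$E_{x^\varepsilon}g'\le(1+\gamma)(1-2\gamma)\le1-\gamma.$$
By Markov's inequality, $P_{x^\varepsilon}(g'<1)\ge\gamma$.

Suppose $g'(X)<1$. Fewer than $1/\eta$ of the silent $\varphi_i'$ have $c_i>\eta$. Add to $X$ one term of each of these, together with $H$, and call the result $X^*$. If $\varphi_i(X^*)=0$, then $\varphi_i'(X)=0$ and $c_i=c_i'$. Consequently, $g(X^*)\le g'(X)<1$, and $X^*$ is accepted. The number of added edges is at most
$$\frac n\Delta+\frac j\eta=\Big(1+\frac{16j^2}{(1-\alpha)\varepsilon^{2j}}\Big)\sqrt{n\log n}.$$
This proves Theorem 2. $\square$

### 6.4 False Positives

We deduce that $E_j(B)\le G(b_j)$. Fix a $b_j$-ghost $x$ and $\varepsilon\in(0,1)$, and suppose that $n\log n=o(M^2)$. Let $k=o(M)$ be the integer part of the bound in Theorem 2. Let $A$ be the acceptance set, and let $A^+$ consist of the images which can be brought into $A$ by adding at most $k$ edges.

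Under $P_{x^\varepsilon}$, the log likelihood ratio against $P_0$ is a sum of $M$ independent, identically distributed, bounded terms of mean $I(x^\varepsilon)$. It is at most $MI(x^\varepsilon)+M^{2/3}$ with probability tending to one. Since $P_{x^\varepsilon}(A^+)\ge\gamma$, for large $M$ we have
$$P_0(A^+)\ge\frac\gamma2\exp\big(-MI(x^\varepsilon)-M^{2/3}\big).$$
For a fixed set $S$ of sites, $P_0(X\cup S\in A)=P_0(A\mid S\subset X)\le q^{-|S|}\delta$. Therefore,
$$P_0(A^+)\le\delta\,q^{-k}\sum_{i\le k}\binom{rM}i=\delta\,e^{o(M)}.$$
It follows that $E_j(B)\le I(x^\varepsilon)$. Let $\varepsilon\to0$ and minimize over ghosts. $\square$

## 7 CONSTRUCTING THE VOTES

We now approach $G=G(a_j)$ with votes of linear size. There is nothing to prove if $G=0$. Otherwise, fix $0<\varepsilon<\min(G,1)$.

### 7.1 Separating Profiles from Ghosts

For a nonzero vector $k$ of $r$ nonnegative integers and for $f\in[0,1]^r$, put
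$$\sigma(k)=\min_\theta\sum_tk_t\,a_j(p_\theta(t)),\qquad\psi_k(f)=e^{\sigma(k)}\prod_t(1-f_t^j)^{k_t},$$
with $0^0=1$. Let $\mathcal F=\{f\in[0,1]^r:I(f)\le G-\varepsilon\}$.

No $f\in\mathcal F$ dominates an $a_j$-ghost coordinatewise, because ghosts lie above $q$ and $d(\cdot\|q)$ increases there. So, for every $\lambda$, some row $t$ with $f_t<1$ satisfies
$$\sum_\theta\lambda_\theta a_j(p_\theta(t))>a_j(f_t).$$
By the minimax theorem, there is a probability vector $\kappa$ on the rows with $f_t<1$ such that
$$\sum_t\kappa_t\,[a_j(p_\theta(t))-a_j(f_t)]>0\quad\text{for all }\theta.$$
Taking $\kappa$ rational and clearing denominators gives a vector $k$ with $\psi_k(f)>1$.

By compactness, there is a finite set $\mathcal K$ such that $\max_{k\in\mathcal K}\psi_k>1$ throughout $\mathcal F$. Since $\psi_{Dk}=\psi_k^D$, we may multiply all its vectors by a large integer and assume that
$$\max_{k\in\mathcal K}\psi_k(f)\ge\frac{2(|\mathcal K|+1)}\varepsilon\qquad(f\in\mathcal F).\tag{8}$$

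### 7.2 The Features

Consider a block of $m$ consecutive columns. A *$k$-feature* is the OR of disjoint terms, namely, $k_t$ terms of $j$ sites in row $t$ of the block, for each $t$. Let $U_k$ be the fraction of all $k$-features which are silent, and put
$$V=\sum_{k\in\mathcal K}e^{\sigma(k)}U_k.$$
Since $E_\theta U_k=\prod_t(1-p_\theta(t)^j)^{k_t}\le e^{-\sigma(k)}$, we have $E_\theta V\le|\mathcal K|$.

Let $f_t$ be the observed edge frequency in row $t$ of the block. Comparing sampling with and without replacement gives
$$\Big|U_k-\prod_t(1-f_t^j)^{k_t}\Big|\le\frac1m\sum_t(jk_t)^2.$$
By (8), if $m$ is large enough, then $V\ge(|\mathcal K|+1)/\varepsilon$ whenever $f\in\mathcal F$.

Fix such an $m$ and take $N=\lfloor M/m\rfloor$ disjoint blocks. Accept when the average of $V$ over the blocks is less than $|\mathcal K|+1$. This is a vote of order $j$ and size $O(M)$. Its miss rate tends to zero by the law of large numbers.

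### 7.3 Discrimination

Acceptance forces $f\notin\mathcal F$ in more than $(1-\varepsilon)N$ blocks. Under $P_0$, any given frequency vector $f$ has probability at most $e^{-mI(f)}$ [7]. Thus, each block has $f\notin\mathcal F$ with probability at most
$$\zeta=(m+1)^re^{-m(G-\varepsilon)},$$
which is less than one for large $m$. By independence, $\delta\le2^N\zeta^{(1-\varepsilon)N}$, and so
$$\liminf_{M\to\infty}-\frac1M\log\delta\ge(1-\varepsilon)\Big(G-\varepsilon-\frac{r\log(m+1)}m\Big)-\frac{\log2}m.$$
Taking $\varepsilon$ small and then $m$ large shows that $E_j(B)\ge G(a_j)$. The two outer inequalities in (2) are proved in Appendix A.1, completing Theorem 3. $\square$

## 8 THE STRIP MODEL

### 8.1 Summing, Spreading, and Brute Force

At a fixed miss rate, Cramér's theorem gives the exponents of the two bin tests of [3]. Summing all the edges yields
$$E_{sum}=\ell\,d\Big(q+\frac{p-q}\ell\,\Big\|\,q\Big).$$
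Counting the nonempty strips yields
$$E_{spr}=d\big(1-(1-p)(1-q)^{\ell-1}\,\big\|\,1-(1-q)^\ell\big).$$
Testing each pose separately yields $d(p\|q)$. In comparison, (1) reads
$$E_1=\min_\lambda\sum_\theta\rho(\lambda_\theta),\qquad\rho(y)=d\big(1-(1-q)\Gamma^{-y}\,\big\|\,q\big).\tag{9}$$

For the values $p=0.8$, $q=0.05$, $\ell=10$ used in [3], the exponents are as follows.

| Test | Exponent |
|---|---|
| Sum of edges | 0.43 |
| Count of strips | 0.48 |
| Best vote of spread edges, $E_1$ | 1.20 |
| Brute force | 1.91 |

To evaluate (9), put $x=1-(1-q)\Gamma^{-y}$. Then $\rho''(y)$ has the sign of
$$\frac1x-\log\frac{x(1-q)}{q(1-x)},$$
so $\rho$ is first convex and then concave. The point $y=0.1$ is in the convex range. The tangent there has the value $1.80$ at $y=1$, below $\rho(1)=1.91$, and hence lies below $\rho$ on $[0,1]$. The uniform $\lambda$ is therefore optimal, and its ghost is featureless clutter of density $0.187$.

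So, overlapping domains can more than double the exponent of the strips. But no vote of spread edges with $n\log n=o(M^2)$ reaches two thirds of the brute force exponent.

### 8.2 Wide Bins

In the following result, the limit $M\to\infty$ has already been taken. The proof is in Appendix A.2.

**Corollary.** *In the strip model, there are positive constants $C_1,C_2$, depending only on $p$ and $q$, such that, for all $j,\ell\ge1$,*
$$C_1\min\Big\{1,\frac{(p/q)^{2j}}{j^2\ell}\Big\}\le E_j\le C_2\min\Big\{1,\frac{(p/q)^{2j}}{j^2\ell}\Big\}.$$
*Moreover, as $\ell\to\infty$ with $p,q$ fixed,*
$$\frac{E_1}{E_{sum}}\to\Big(\frac{\log\Gamma}{1-1/\Gamma}\Big)^2.$$

In wide bins, the best possible ORing thus improves on summing by a constant factor, about $3.9$ for the values above. Conjunctions do much more. Each additional edge in a term multiplies the manageable bin size by roughly $(p/q)^2$. The exponent stays bounded away from zero as $\ell\to\infty$ precisely when
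$$j\ge\frac{\log\ell+2\log\log\ell}{2\log(p/q)}-O(1).$$

## 9 DISCUSSION

For positive votes with $n\log n=o(M^2)$, invariance to a set of shapes entails a confusion with their superposition. For spread edges, this confusion accounts for the entire false positive exponent. For higher orders, it accounts for the exponent up to the factor $\Gamma^3$. The order of the features limits the size of a bin that can be tested well, however the domains are chosen or learned.

The upper bounds apply to inexpensive tests, including those of [3]. The matching construction is not offered as an algorithm: the constant in its size is very large. We have also assumed independent edges and positive weights throughout.

For $j\ge2$, we have not determined $E_j$ exactly. The proof of Theorem 1 discards the variance in (5). If that term suffices to give convexity in the coordinates $a_j(x_z)$, then Section 6.3 would apply to $a_j$-ghosts and yield $E_j=G(a_j)$. We leave this open.

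## APPENDIX

### A.1 Comparing the Means

The function $a_j$ is an increasing convex function of $x^j$. By Jensen's inequality, each $a_j$-ghost dominates the $h_j$-ghost with the same $\lambda$. Hence, $G(h_j)\le G(a_j)$.

Next, fix $\lambda$ and a row $t$. Let $x$ and $y$ be the values there of the $b_j$-ghost and the $h_j$-ghost, respectively. Both lie in $[q,p]$, where
$$h_j'\le j(1-q)\,b_j'\le\Gamma h_j'.$$
Consequently,
$$x^j-q^j\le j(1-q)\sum_\theta\lambda_\theta\big[b_j(p_\theta(t))-b_j(q)\big]\le\Gamma(y^j-q^j).$$
Convexity of $h_j$ then gives $x-q\le\Gamma(y-q)$. By Taylor's formula,
$$d(x\|q)=(x-q)^2\int_0^1\frac{(1-\sigma)\,d\sigma}{w_x(1-w_x)},\qquad w_x=q+\sigma(x-q).$$
If $x\le y$, then $d(x\|q)\le d(y\|q)$. If $x>y$, then $w_x\ge w_y$ and $1-w_x\ge1-p\ge(1-w_y)/\Gamma$. In either case, $d(x\|q)\le\Gamma^3d(y\|q)$. Summing over rows and minimizing gives $G(b_j)\le\Gamma^3G(h_j)$. $\square$

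### A.2 Proof of the Corollary

By (2), it suffices for the first assertion to estimate $G(h_j)$. Put $Y=(p/q)^j-1$, which is between $(1-q/p)(p/q)^j$ and $(p/q)^j$. The $h_j$-ghost has the values $x_\theta=q(1+y_\theta)^{1/j}$, where $y_\theta=\lambda_\theta Y$. We use the bounds
$$\frac qj\log(1+y_\theta)\le x_\theta-q\le\frac qj\,y_\theta,\qquad2(x-q)^2\le d(x\|q)\le\frac{(x-q)^2}{q(1-q)}.$$
Taking $\lambda$ uniform, or concentrated at one pose, gives the upper estimate.

For the lower estimate, let $L=\sum_\theta\log^2(1+y_\theta)$, so that the ghost has $I\ge2q^2L/j^2$. If the $y_\theta\le1$ sum to at least $Y/2$, then $\log(1+y)\ge y\log2$ on $[0,1]$ and the Cauchy–Schwarz inequality give
$$L\ge\frac{(\log2)^2Y^2}{4\ell}.$$
Otherwise, the $y_\theta>1$ sum to at least $Y/2$. For $1<y\le Y$, concavity gives
$$\log(1+y)\ge\log(1+\sqrt y)\ge\sqrt{y/Y}\,\log(1+\sqrt Y)\ge\tfrac12\sqrt{y/Y}\,\log(1+Y).$$
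Hence, $L\ge\frac18j^2\log^2(p/q)$. The two cases together give the lower estimate.

For the last assertion, the function $\rho$ in (9) is increasing, and $\rho(y)\sim Cy^2$ as $y\to0$, where $C=(1-q)(\log\Gamma)^2/(2q)$. The uniform $\lambda$ gives $E_1\le(C+o(1))/\ell$. A minimizing $\lambda$ therefore has $\max_\theta\lambda_\theta\to0$, whence
$$E_1\ge(C-o(1))\sum_\theta\lambda_\theta^2\ge\frac{C-o(1)}\ell.$$
Finally, $E_{sum}\sim(p-q)^2/(2q(1-q)\ell)$ and $(p-q)/(1-q)=1-1/\Gamma$. $\square$

### A.3 Proof of Theorem 4

**Parameters.** Choose an integer $c\ge3$, and then an integer $A\ge6$ with $A>\log(ec)$, so large that
$$\beta=\frac c{c-2}\cdot\frac{A+2}{A-\log(ec)}<1+\varepsilon.$$
Put $W=A+2$, $p=1-e^{-A}$, and $q=1/\ell$, where $\ell$ is a large constant to be fixed below. Given $M$, use $\lfloor M/m\rfloor$ disjoint blocks of $m=ck$ columns, where
$$k=\Big\lceil\frac{\log M}{A-\log(ec)}\Big\rceil.$$

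**Domains.** Call an edge pattern in a block *sparse* if it has at most $k$ edges in each row and at most $Wm$ in all. Form a random domain by choosing $k$ sites uniformly in each row of the block, independently across rows. In a row with $\nu\le k$ edges, the domain avoids them all with probability
$$\prod_{i=0}^{\nu-1}\Big(1-\frac k{m-i}\Big)\ge\Big(1-\frac1{c-1}\Big)^\nu\ge e^{-\nu/(c-2)}.$$
A given sparse pattern is therefore avoided with probability at least $\xi=e^{-Wm/(c-2)}$.

Draw $\lceil\ell m/\xi\rceil$ domains independently. The chance that a given sparse pattern meets all of them is at most $e^{-\ell m}$, and there are only $2^{\ell m}$ patterns. So, there is a family of this many domains in which every sparse pattern leaves some domain empty.

Use this family in each block, and accept only if all the spread edges fire. This is a vote of order one. Since $1/\xi=O(M^\beta)$, its size is $O(M^{1+\beta}\log M)=O(M^{2+\varepsilon})$.

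**Misses.** Under $P_\theta$, an empty domain requires $k$ empty sites in row $\theta$ of its block. In a given block, this has probability at most
$$\binom mke^{-Ak}\le(ec\,e^{-A})^k\le\frac1M.$$
The miss rate is therefore at most $1/m$, which tends to zero.

**False Positives.** Acceptance requires that no block be sparse. Under $P_0$, a block fails to be sparse with probability at most
$$\ell\Big(\frac{ec}\ell\Big)^k+\Big(\frac eW\Big)^{Wm}.$$
The blocks are independent and $m\to\infty$, so
$$\liminf_{M\to\infty}-\frac1M\log\delta_M\ge\min\Big\{\frac1c\log\frac\ell{ec},\ W(\log W-1)\Big\}.$$
For large $\ell$, the minimum equals $W(\log W-1)$.

On the other hand, the uniform ghost gives $E_1\le\ell\,d(x\|1/\ell)$, where $x=1-(1-1/\ell)\Gamma^{-1/\ell}$. As $\ell\to\infty$, we have $\ell x\to A+1$, and this bound tends to $(A+1)\log(A+1)-A$. Since
$$W(\log W-1)-\big[(A+1)\log(A+1)-A\big]>\log(A+2)-2>0,$$
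any sufficiently large $\ell$ proves the theorem. $\square$
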